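\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf A Converse Theorem for Singular Perturbation Approximations of Passive Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which reduced models arise by singular perturbation from physically realizable, square, passive linear quantum systems with a nonsingular fast block of any size. We give necessary and sufficient conditions when the reduced state matrix is nonsingular. When it is singular, we give such conditions up to the addition of decoupled modes of zero frequency. We also determine exactly which reduced state matrices occur when the number of channels is free: their eigenvalues lie in the closed left half plane, and the algebraic multiplicity of zero is at most three times its geometric multiplicity. A Hurwitz reduced model is always physically realizable, but in general physical realizability can be lost.
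\end{abstract}

\section{Introduction}\label{sec:intro}
Networks of optical cavities, beam splitters and phase shifters are modeled by linear quantum stochastic differential equations (QSDEs) in annihilation operators alone. Such a model describes a quantum device only if its matrices satisfy the constraints known as physical realizability; see \cite{JNP,MP}. These constraints matter in model reduction, since a reduced coherent controller must still be built from quantum components. This paper deals with these passive systems, with equally many inputs and outputs.

Singular perturbation reduces a model by eliminating its fast variables \cite{KKO}. Its counterpart in physics is adiabatic elimination, which gives a physical limit model under structural assumptions on the scaling of the Hamiltonian and coupling operators \cite{BVS,GNW,NG}. Petersen \cite{Pet} assumed only that the singularly perturbed linear system has a nonsingular fast block and is physically realizable for each value of the parameter. The commutation matrix may then depend on the parameter in an arbitrary way. His main theorem says that the reduced state matrix has no eigenvalue in the open right half plane and that the reduced transfer function is unitary on the imaginary axis. He proved physical realizability for a special class of perturbations. He also gave an example whose reduced model is neither Hurwitz nor minimal, although that model is still physically realizable.

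Vuglar and Petersen \cite{VP} extended the unitarity statement to systems with squeezing. They showed that a static squeezer can appear in the limit, an effect which is absent in the passive case. The structure of non-minimal physically realizable passive systems was described in \cite{GY,GZ,ZGPG}. Those results apply to a reduced model only once it is known to be physically realizable. Other reduction methods enforce physical realizability by construction; e.g., see \cite{Nur,TN,BZ}. To our knowledge, the set of reduced models allowed by the hypotheses of \cite{Pet} has not been described.

We first strengthen the main theorem of \cite{Pet}. Assuming physical realizability only along a sequence of parameter values tending to zero, we obtain three further properties of the reduced model. Its damped modes are controllable and observable, its steady state gain is well defined and unitary, and the Jordan structure of its zero eigenvalue is restricted. This yields an exact test for physical realizability of the reduced model.

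Our main result is a converse, in which the number of fast modes is unrestricted. Every system with these properties and a nonsingular state matrix is the reduced model of a system which is physically realizable for all positive parameter values. For a singular state matrix, the same holds after decoupled modes of zero frequency are adjoined. The restriction on the Jordan structure is also shown to be exact.

Section \ref{sec:systems} fixes the class of systems and recalls known results. Section \ref{sec:sp} states the necessary conditions and the converse. Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes. The proofs are in the appendix.

\section{Passive Linear Quantum Systems}\label{sec:systems}
A system $\Sigma=(F,G,H,K)$ is a set of QSDEs
\begin{equation}\label{sys}
da=Fa\,dt+G\,du,\qquad dy=Ha\,dt+K\,du
\end{equation}
with complex matrices, $m\ge1$ inputs and $m$ outputs. Its transfer function is $\Phi(s)=H(sI-F)^{-1}G+K$. We write $\dagger$ for the conjugate transpose. An eigenvalue of $F$ is \emph{controllable} if none of its left eigenvectors annihilates $G$, and \emph{observable} if none of its right eigenvectors lies in $\ker H$. The system is \emph{minimal} if every eigenvalue has both properties.

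\begin{definition}
The system (\ref{sys}) is \emph{physically realizable} if there is a matrix $\Theta=\Theta^\dagger>0$ such that
\begin{equation}\label{pr}
F\Theta+\Theta F^\dagger+GG^\dagger=0,\qquad G=-\Theta H^\dagger K,\qquad K^\dagger K=I.
\end{equation}
\end{definition}

By \cite[Theorem 1]{Pet}, this holds exactly when (\ref{sys}) describes an open harmonic oscillator with commutation matrix $\Theta$. With $P=\Theta^{-1}$, an equivalent form is
\begin{equation}\label{prP}
PF+F^\dagger P+H^\dagger H=0,\qquad PG+H^\dagger K=0,\qquad K^\dagger K=I.
\end{equation}

\begin{theorem}[See \cite{MP} and {\cite[Theorem 2]{Pet}}]\label{T1}
A minimal system (\ref{sys}) is physically realizable if and only if $F$ is Hurwitz and $\Phi(i\omega)$ is unitary for every real $\omega$.
\end{theorem}

The next lemma is also known; see \cite{GY,GZ,ZGPG} for the decomposition. A short proof is included in the appendix.

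\begin{lemma}\label{L1}
A physically realizable system is similar to the direct sum of a minimal physically realizable system and a block with skew-Hermitian state matrix and zero input and output matrices. Moreover,
\begin{equation}\label{det}
\det\Phi(s)=\det K\,\frac{\det(sI+F^\dagger)}{\det(sI-F)}.
\end{equation}
\end{lemma}

\section{Singularly Perturbed Passive Linear Quantum Systems}\label{sec:sp}
\subsection{Properties of the Slow Subsystem}
For $\epsilon>0$, consider the system
\begin{equation}\label{sp}
\begin{aligned}
da_1&=(F_{11}a_1+F_{12}a_2)\,dt+G_1\,du,\\
\epsilon\,da_2&=(F_{21}a_1+F_{22}a_2)\,dt+G_2\,du,\\
dy&=(H_1a_1+H_2a_2)\,dt+K\,du,
\end{aligned}
\end{equation}
whose coefficient matrices do not depend on $\epsilon$. Dividing the second equation by $\epsilon$ puts it in the form (\ref{sys}). If $F_{22}$ is nonsingular, the \emph{slow subsystem} $\Sigma_0=(F_0,G_0,H_0,K_0)$ is defined by
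\begin{equation}\label{slow}
\begin{bmatrix}F_0&G_0\\H_0&K_0\end{bmatrix}
=\begin{bmatrix}F_{11}&G_1\\H_1&K\end{bmatrix}
-\begin{bmatrix}F_{12}\\H_2\end{bmatrix}F_{22}^{-1}\begin{bmatrix}F_{21}&G_2\end{bmatrix}.
\end{equation}
We denote its transfer function by $\Phi_0$.

Let $\nu(F)$ be the algebraic multiplicity of zero as an eigenvalue of $F$. We use the following conditions on a system $(F,G,H,K)$.
\begin{enumerate}
\item[C1.] No eigenvalue of $F$ has positive real part.
\item[C2.] $\Phi(i\omega)$ is unitary for every real $\omega$ with $i\omega\notin\spec F$.
\item[C3.] Every eigenvalue of $F$ with negative real part is controllable and observable.
\item[C4.] The steady state relation $\{(u,Ha+Ku):Fa+Gu=0\}$ is the graph of a unitary matrix.
\item[C5.] $\nu(F)\le3\dim\ker F$.
\end{enumerate}
Under C2, the rational function $\Phi$ has no pole on the imaginary axis and is unitary on the whole axis, and $K$ is unitary. Condition C4 says that $\ran G\subset\ran F$, $\ker F\subset\ker H$, and $K-HF^+G$ is unitary, where $F^+$ is the pseudoinverse. If $F$ is nonsingular, then C4 follows from C2, and C5 is trivial.

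\begin{theorem}\label{T2}
Suppose that $F_{22}$ is nonsingular and that (\ref{sp}) is physically realizable along a sequence of positive values of $\epsilon$ tending to zero. Then $\Sigma_0$ satisfies C1--C5.
\end{theorem}

Conditions C1 and C2 are the conclusions of \cite[Theorem 3]{Pet}. The additional conditions lead to the following test.

\begin{corollary}\label{Cor}
Under the assumptions of Theorem \ref{T2}, choose coordinates in which
\[
F_0=\begin{bmatrix}F_s&0\\0&F_c\end{bmatrix},\qquad
G_0=\begin{bmatrix}G_s\\G_c\end{bmatrix},\qquad
H_0=\begin{bmatrix}H_s&H_c\end{bmatrix},
\]
where $F_s$ is Hurwitz and $F_c$ has imaginary spectrum.
\begin{enumerate}
\item[i)] The system $(F_s,G_s,H_s,K_0)$ is a minimal, physically realizable realization of $\Phi_0$. In particular, $\Sigma_0$ is minimal if and only if $F_0$ is Hurwitz.
\item[ii)] $\Sigma_0$ is physically realizable if and only if $F_c$ is diagonalizable, $G_c=0$ and $H_c=0$.
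\item[iii)] $\Sigma_0$ is physically realizable if $F_0$ is Hurwitz, or if its only eigenvalue on the imaginary axis is a semisimple eigenvalue at zero.
\end{enumerate}
\end{corollary}

\subsection{The Converse Problem}
\begin{definition}
A system is \emph{attainable} if it is the slow subsystem of a system (\ref{sp}) which has $F_{22}$ nonsingular and is physically realizable for every $\epsilon>0$.
\end{definition}

The dimension of $a_2$ is unrestricted. Allowing it to be zero makes no difference, since a decoupled fast mode $\epsilon\,da_2=ia_2\,dt$ can always be added. For $\Sigma=(F,G,H,K)$ and $r\ge0$, put
\[
\Sigma^{[r]}=\left(\begin{bmatrix}F&0\\0&0_r\end{bmatrix},\begin{bmatrix}G\\0\end{bmatrix},\begin{bmatrix}H&0\end{bmatrix},K\right).
\]
We call the $r$ added modes \emph{idle}: they are constant in time and are coupled to nothing. We can now state the main result.

\begin{theorem}\label{T3}
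\begin{enumerate}
\item[i)] A system $\Sigma$ with $F$ nonsingular is attainable if and only if it satisfies C1--C3.
\item[ii)] For an arbitrary system $\Sigma$, the system $\Sigma^{[r]}$ is attainable for some $r\ge0$ if and only if $\Sigma$ satisfies C1--C4. In that case one can take $r=(4m+1)\nu(F)$.
\item[iii)] A square matrix $F$ is the state matrix of an attainable system, for some number of channels $m$, if and only if it satisfies C1 and C5.
\end{enumerate}
\end{theorem}

By part i), the conclusions of Theorem \ref{T2} cannot be strengthened when $F_0$ is nonsingular. In particular, each of the three requirements in Corollary \ref{Cor} ii) can fail on its own. Jordan blocks of every size occur at each nonzero imaginary eigenvalue. By part iii), C5 is the only restriction on the Jordan structure at zero.

\section{Illustrative Examples}\label{sec:ex}
\noindent{\bf Example 1.}
Physical realizability can be lost with one slow mode, one stable fast mode and one channel. In (\ref{sp}), take
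\[
\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}=\begin{bmatrix}-2&1-i\\2-i&-1+i\end{bmatrix},\quad
\begin{bmatrix}G_1\\G_2\end{bmatrix}=\begin{bmatrix}1\\-1\end{bmatrix},\quad
\begin{bmatrix}H_1&H_2\end{bmatrix}=\begin{bmatrix}-4&2\end{bmatrix},\quad K=1.
\]
Let $F_\epsilon$ and $G_\epsilon$ be the state and input matrices in the form (\ref{sys}). Then
\[
P=\begin{bmatrix}4+2/\epsilon&2\\2&4\epsilon\end{bmatrix}>0
\quad\text{gives}\quad
PF_\epsilon=\begin{bmatrix}-8-2i/\epsilon&4-4i\\4-4i&-2+2i\end{bmatrix},\quad
PG_\epsilon=\begin{bmatrix}4\\-2\end{bmatrix}.
\]
Hence (\ref{prP}) holds for every $\epsilon>0$. The slow subsystem is
\[
F_0=-i,\qquad G_0=0,\qquad H_0=-1+i,\qquad K_0=-i.
\]
It is not physically realizable, since $G_0=-\Theta H_0^\dagger K_0$ forces $\Theta=0$. Correspondingly, the commutator of the slow variable with its adjoint is $(P^{-1})_{11}=\epsilon/(1+4\epsilon)$, which tends to zero.

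\medskip\noindent{\bf Example 2.}
Let $J_p$ be the nilpotent Jordan block of size $p$. Take three slow modes, one fast mode, zero input and output matrices, $K=1$, and
\[
\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}
=-i\left[\begin{array}{ccc|c}0&1&0&0\\0&0&1&0\\2&1&-2&1\\\hline-2&-1&2&-1\end{array}\right].
\]
The eigenvalues of $iF_\epsilon$ are zero and the roots of $x^2=\epsilon(1-x^2)(2+x)$. There is one root in each of $(-\infty,-2)$, $(-1,0)$ and $(0,1)$. So $F_\epsilon$ is similar to a skew-Hermitian matrix, and the system is physically realizable for every $\epsilon>0$. However, $F_0=-iJ_3$, and $e^{F_0t}$ grows like $t^2$. Here C5 holds with equality.

The system $(J_4,0,0,1)$ satisfies C1--C4 and violates C5. Hence the idle modes in Theorem \ref{T3} ii) cannot always be omitted.

\section{Conclusions}\label{sec:conc}
For square passive systems with a nonsingular fast block, we have characterized the slow subsystems with nonsingular state matrix, all slow subsystems up to idle modes, and all slow state matrices. The damped part of a slow subsystem is always physically realizable, while the undamped part need not be. We have not determined the least number of idle modes needed for a given system with singular state matrix. Also, the systems constructed for the converse have $F_{22}$ nonsingular, as assumed in \cite{Pet}, but not necessarily Hurwitz.

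\section*{Appendix}
\subsection*{Proof of Lemma \ref{L1}.}
After a similarity, $\Theta=I$, so that $F+F^\dagger=-H^\dagger H=-GG^\dagger$. If $Fa=\lambda a$ with $a\ne0$, then $2\re\lambda\,|a|^2=-|Ha|^2$. Thus $\re\lambda\le0$. If $\re\lambda=0$, then $Ha=0$, $G^\dagger a=0$ and $F^\dagger a=-\lambda a$. The span of these eigenvectors therefore splits off orthogonally as the skew-Hermitian block. The remaining system satisfies (\ref{pr}) and is Hurwitz. It is minimal by the identity above and its analogue for left eigenvectors.

Finally, $F-GK^{-1}H=-F^\dagger$. So (\ref{det}) follows from the Schur complement formula
\[
\det\Phi(s)\det(sI-F)=\det K\det(sI-F+GK^{-1}H).\qquad\Box
\]

\subsection*{Proof of Theorem \ref{T2}.}
All limits are taken along the given sequence. Put $A=[F_{jk}]_{j,k=1,2}$ and $E_\epsilon=\diag(I,\epsilon I)$. The system (\ref{sp}) has state matrix $F_\epsilon=E_\epsilon^{-1}A$; let $\Phi_\epsilon$ be its transfer function. The polynomial $\chi_\epsilon(s)=\det(sE_\epsilon-A)$ is a nonzero multiple of $\det(sI-F_\epsilon)$. It converges locally uniformly to
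\[
\chi_0(s)=\det(-F_{22})\det(sI-F_0).
\]
Eliminating $a_2$ at frequency $s$ gives the matrices (\ref{slow}) with $F_{22}$ replaced by $F_{22}-\epsilon sI$. Hence $\Phi_\epsilon(s)\to\Phi_0(s)$ for $s\notin\spec F_0$.

\emph{C1 and C2.} These are obtained by passing to the limit, as in \cite{Pet}. By Lemma \ref{L1} and Theorem \ref{T1}, $\chi_\epsilon$ has no zero in the open right half plane and $\Phi_\epsilon(i\omega)$ is unitary. Hurwitz's theorem gives C1, and pointwise convergence gives C2.

\emph{C3.} By (\ref{det}), $|\det\Phi_\epsilon(s)|=|\chi_\epsilon(-\bar s)|/|\chi_\epsilon(s)|$. Therefore
\[
|\det\Phi_0(s)|=|\chi_0(-\bar s)|/|\chi_0(s)|.
\]
Let $\lambda$ be an eigenvalue of $F_0$ with $\re\lambda<0$ and algebraic multiplicity $q$. By C1, $\chi_0(-\bar\lambda)\ne0$, so $\det\Phi_0$ has a pole of order $q$ at $\lambda$. If $\lambda$ were uncontrollable or unobservable, deleting one mode would give a realization of $\Phi_0$ whose state matrix $F'$ has $\lambda$ with multiplicity $q-1$. This is impossible, because $\det\Phi_0(s)\det(sI-F')$ is a polynomial.

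\emph{C4.} By Lemma \ref{L1} and Theorem \ref{T1}, the steady state relation of (\ref{sp}) is the graph of a unitary matrix. Eliminating $a_2$ from the steady state equations shows that $\Sigma_0$ has the same relation.

\emph{C5.} Put $k=\dim\ker F_0=\dim\ker A$ and $d=\nu(F_0)-k$. We may assume $d\ge1$. By Lemma \ref{L1}, zero is a semisimple eigenvalue of $F_\epsilon$. So $\chi_\epsilon$ vanishes to order exactly $k$ at zero. Since $\chi_\epsilon(s)$ is a fixed polynomial in $s$ and $\epsilon s$, its coefficient of $s^k$ is a polynomial in $\epsilon$ of degree at most $k$. This polynomial is not identically zero, so its modulus is at least $c_0\epsilon^k$ for some $c_0>0$ and all small $\epsilon$.

Fix a closed disc about zero containing no other eigenvalue of $F_0$. For small $\epsilon$ in the sequence, $\chi_\epsilon$ has exactly $d$ nonzero roots $\lambda_1,\dots,\lambda_d$ in this disc, and they tend to zero. By the maximum principle, the quotient of $\chi_\epsilon(s)$ by $s^k\prod_j(s-\lambda_j)$ is bounded at $s=0$, uniformly in $\epsilon$. Hence, for some $c_1>0$,
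\begin{equation}\label{lower}
|\lambda_1\cdots\lambda_d|\ge c_1\epsilon^k.
\end{equation}

We now show that $\lambda_j=O(\epsilon^{1/2})$. Estimates of this kind are familiar for stable perturbations of Jordan blocks; see \cite{BO}. For $p=1,2$, the sum $\sum_j\lambda_j^p$ equals $(2\pi i)^{-1}\oint s^p\chi_\epsilon'(s)\chi_\epsilon(s)^{-1}ds$ over the boundary of the disc. This integral is analytic in $\epsilon$ near zero and vanishes at $\epsilon=0$, so both sums are $O(\epsilon)$. Since all $\re\lambda_j\le0$, each $\re\lambda_j$ is $O(\epsilon)$. It follows that
\[
\sum_j|\lambda_j|^2=2\sum_j(\re\lambda_j)^2-\re\sum_j\lambda_j^2=O(\epsilon).
\]
Thus $|\lambda_1\cdots\lambda_d|=O(\epsilon^{d/2})$. Comparison with (\ref{lower}) gives $d\le2k$, which is C5. $\Box$

\subsection*{Proof of Corollary \ref{Cor}.}
The function $H_c(sI-F_c)^{-1}G_c$ is strictly proper and can have poles only on the imaginary axis. By C2 it is bounded there, so it is zero. Thus $(F_s,G_s,H_s,K_0)$ realizes $\Phi_0$. It is minimal by C3 and physically realizable by Theorem \ref{T1}. This proves i).

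Necessity in ii) follows from Lemma \ref{L1}. For sufficiency, make $F_c$ skew-Hermitian by a similarity and take a block diagonal $\Theta$. In iii), either the block $F_c$ is absent, or $F_c=0$ and C4 gives $G_c=0$ and $H_c=0$. $\Box$

\subsection*{Proof of Theorem \ref{T3}, parts i) and ii).}
Idle modes do not affect C1--C4, so necessity follows from Theorem \ref{T2}. Sufficiency in i) is the case $\nu(F)=0$ of ii). We therefore assume C1--C4 and construct the required singularly perturbed system. Steps 1 and 2 reduce the problem to blocks with a single eigenvalue and zero transfer function. Step 3 splits this eigenvalue and supplies the missing input and output couplings. Steps 4 and 5 turn the result into a singularly perturbed system.

\medskip\noindent\emph{Step 1: Impedance form.}
We use the classical passage between scattering and impedance descriptions \cite{AV}; see also \cite{GZ}. Only the matrices matter, so we work with ordinary differential equations. An \emph{impedance system} $(N,B,C,D)$ is
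\[
i\dot a=Na+Bv,\qquad w=Ca+Dv,
\]
with transfer function $C(xI-N)^{-1}B+D$ in the variable $x=is$. Call it \emph{symmetrizable} if $D=D^\dagger$ and there is $P>0$ with $PN=N^\dagger P$ and $PB=C^\dagger$. This is equivalent to the identity $\frac{d}{dt}a^\dagger Pa=2\im(w^\dagger v)$ for all $a$ and $v$.

Put $u=(v+iw)/\sqrt2$ and $y=(v-iw)/\sqrt2$. If $R=(I+iD)^{-1}$ exists, we obtain $\dot a=Fa+Gu$ and $y=Ha+Ku$, where
\begin{equation}\label{cayley}
F=-iN-BRC,\quad G=-i\sqrt2\,BR,\quad H=-i\sqrt2\,RC,\quad K=2R-I.
\end{equation}
Every system with $I+K$ nonsingular arises in this way, and $K$ is unitary exactly when $D$ is Hermitian. Now $|u|^2-|y|^2=2\im(w^\dagger v)$, and (\ref{prP}) is the identity $\frac{d}{dt}a^\dagger Pa=|u|^2-|y|^2$. Hence symmetrizability corresponds to physical realizability.

Call a triple $(N,B,C)$ \emph{admissible} if, for some Hermitian $D$, the system $(N,B,C,D)$ is the slow subsystem of a system
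\begin{equation}\label{impsp}
iE_\epsilon\dot a=\mathsf Na+\mathsf Bv,\qquad w=\mathsf Ca+\mathsf Dv
\end{equation}
which has $\mathsf N_{22}$ nonsingular and is symmetrizable for all $\epsilon>0$. Any other Hermitian $D$ is then obtained by changing $\mathsf D$.

If $(N,B,C)$ is admissible and $D$ is Hermitian, then (\ref{cayley}) is attainable. Indeed, the change of port variables takes (\ref{impsp}) to a system (\ref{sp}) which is physically realizable for all $\epsilon>0$, and
\[
\det F_{22}=\det\bigl(-i\mathsf N_{22}-\mathsf B_2(I+i\mathsf D)^{-1}\mathsf C_2\bigr)
=\det(-i\mathsf N_{22})\frac{\det(I+iD)}{\det(I+i\mathsf D)}\ne0.
\]
The two slow subsystems correspond, since both result from setting $\epsilon=0$ and eliminating $a_2$ from the same linear equations; compare \cite{NG}.

A symmetrizable triple is admissible. Admissibility is preserved by similarity and by \emph{parallel sums}, in which the systems share their input and their outputs are added. It is also preserved when $N$ is multiplied by a real $\lambda\ne0$. To see this, replace $\mathsf N$ by $\lambda\mathsf N$; the slow feedthrough becomes $\mathsf D-\lambda^{-1}(\mathsf D-D)$, which is Hermitian.

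We will verify symmetrizability by the following test.

\begin{lemma}\label{L2}
An impedance system with $D=D^\dagger$ is symmetrizable if every eigenvalue $\mu$ of $N$ is real and satisfies one of the following conditions.
\begin{enumerate}
\item[a)] It is simple, it is controllable if and only if it is observable, and the residue of the transfer function at $\mu$ is positive semidefinite.
\item[b)] It has algebraic multiplicity $m$ and is a simple pole of the transfer function with positive definite residue.
\end{enumerate}
\end{lemma}

\emph{Proof.} Decompose the system as a parallel sum according to the eigenvalues of $N$. In case a), the summand is $(\mu,b,c)$ with $cb\ge0$. Either $b$ and $c$ both vanish, or both are nonzero and $c=pb^\dagger$ with $p>0$. In case b), let $\Omega>0$ be the residue. The summand is a realization of $\Omega/(x-\mu)$ of order $m$. It is therefore minimal, and similar to $(\mu I,\Omega^{1/2},\Omega^{1/2})$. In each case the summand is symmetrizable. $\Box$

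\medskip\noindent\emph{Step 2: Reduction to a single eigenvalue.}
Let $\Delta$ be the unitary matrix in C4, and put $\Lambda=\{\lambda\in\mathbb R:-i\lambda\in\spec F\}$. Multiplying the output by a scalar of modulus one preserves both C1--C4 and attainability. So we may assume that $-1$ is not an eigenvalue of $K$, of $\Delta$, or of $\Phi(-i\lambda)$ for any $\lambda\in\Lambda$. Let $(N,B,C,D)$ be the impedance form of $\Sigma$.

Use Kalman coordinates with three blocks: the controllable and unobservable part, the minimal part, and the uncontrollable part. Then $F$ is block upper triangular with diagonal blocks $F^{(1)},F^{(2)},F^{(3)}$, the third block of $G$ is zero, and the first block of $H$ is zero. By C1 and C3, $F^{(1)}$ and $F^{(3)}$ have imaginary spectrum. By C1 and C2, $F^{(2)}$ is Hurwitz, so the minimal part is physically realizable by Theorem \ref{T1}.

By (\ref{cayley}), $(N,B,C)$ has the same block pattern. The outer diagonal blocks of $N$ are $iF^{(1)}$ and $iF^{(3)}$, whose eigenvalues make up $\Lambda$. The middle part $(N^{(2)},B^{(2)},C^{(2)})$ is minimal and symmetrizable. No $\lambda\in\Lambda$ is an eigenvalue of $N^{(2)}$. Otherwise an eigenvector would give a trajectory of the middle part, proportional to $e^{-i\lambda t}$, with $v=0$ and $w\ne0$. Then $y=-u\ne0$, and $-1$ would be an eigenvalue of $\Phi(-i\lambda)$.

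The spectral decomposition of $N$ now shows that $(N,B,C)$ is similar to the parallel sum of its middle part and of triples $(N_\lambda,B_\lambda,C_\lambda)$, $\lambda\in\Lambda$, with $N_\lambda-\lambda I$ nilpotent. Each of these triples has zero transfer function, since the total transfer function has no pole in $\Lambda$.

If $0\in\Lambda$, denote the corresponding triple by $(N_*,B_*,C_*)$; its order is $\nu(F)$. Since $\Delta$ is unitary and $I+\Delta$ is nonsingular, the steady state relation between $v$ and $w$ is the graph of a Hermitian matrix. All the other summands have nonsingular state matrices and Hermitian steady state gains. Consequently,
\begin{equation}\label{static}
\ran B_*\subset\ran N_*,\qquad\ker N_*\subset\ker C_*,\qquad C_*N_*^+B_*\ \text{is Hermitian}.
\end{equation}
It remains to prove that the triples with $\lambda\ne0$ are admissible, and that $(N_*,B_*,C_*)$ becomes admissible when idle modes are added.

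\medskip\noindent\emph{Step 3: A rational deformation.}
In this step, $(N,B,C)$ denotes any triple of order $n\ge1$ with the following structure.
\begin{enumerate}
\item[(S)] $N$ is upper triangular with every diagonal entry equal to a real number $\lambda$. The indices $1,\dots,n$ are divided into three consecutive, possibly empty, sets $I_1,I_2,I_3$. The columns of $C$ in $I_1$ and the rows of $B$ in $I_3$ vanish. The diagonal block of $N$ on $I_2$ is $\lambda I$. For $j\in I_2$, we have $Ce_j=\eta_j(e_j^TB)^\dagger$ with $\eta_j=\pm1$.
\end{enumerate}
Put $\eta_j=1$ for $j\notin I_2$. Let $\gamma_j=\eta_jj/n$ and $\Gamma=\diag(\gamma_j)$, and define
\[
N(\tau)=N+\Gamma/\tau.
\]
The matrix $\tau(N-\lambda I)+\Gamma$ is upper triangular with distinct constant diagonal entries. Back substitution gives a unit upper triangular polynomial matrix $U(\tau)$, whose $(j,k)$ entry has degree at most $k-j$, such that
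\[
U(\tau)^{-1}N(\tau)U(\tau)=\lambda I+\Gamma/\tau.
\]
The entries of $U^{-1}$ obey the same degree bounds. Let $r_j$ be the columns of $U$ and $\ell_j$ the rows of $U^{-1}$, and put $b_j=\ell_jB$ and $c_j=Cr_j$. By (S), $c_j=0$ for $j\in I_1$ and $b_j=0$ for $j\in I_3$. The diagonal blocks of $U$ and $U^{-1}$ on $I_2$ are the identity. Hence $b_j=e_j^TB$ and $c_j=\eta_jb_j^\dagger$ for $j\in I_2$.

Let $L\ge2n$, choose distinct points $\tau_1,\dots,\tau_{2L}$ in $(1,2)$, and set
\[
\rho(\tau)=\prod_{l\le L}\frac3{\tau-\tau_l},\qquad\sigma(\tau)=\prod_{l>L}\frac3{\tau-\tau_l}.
\]
For a polynomial matrix $b$, write $b^\sharp(\tau)=b(\bar\tau)^\dagger$. With a real constant $\delta$, define
\begin{align*}
C(\tau)&=C+\rho\sum_{j\notin I_3}\eta_jb_j^\sharp\ell_j=C+\sum_{l\le L}\frac{C_l}{\tau-\tau_l},\\
B(\tau)&=B+\sigma\sum_{j\in I_3}r_jc_j^\sharp=B+\sum_{l>L}\frac{B_l}{\tau-\tau_l},\\
D(\tau)&=\delta\sum_{l=1}^{2L}\frac{I}{\tau-\tau_l}.
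\end{align*}
The partial fraction expansions have this form because the sums over $j$ have degree at most $2n-2<L$. For real $\tau\notin(1,2)$,
\begin{equation}\label{match}
C(\tau)r_j=\eta_j\pi_j(\tau)\bigl(\ell_jB(\tau)\bigr)^\dagger,\qquad
\pi_j=\begin{cases}\rho,&j\in I_1,\\1+\rho,&j\in I_2,\\1/\sigma,&j\in I_3.\end{cases}
\end{equation}
Put $W_j(\tau)=C(\tau)r_j\ell_jB(\tau)$. Then
\begin{equation}\label{W}
W(x,\tau):=D(\tau)+C(\tau)(xI-N(\tau))^{-1}B(\tau)=D(\tau)+\sum_j\frac{W_j(\tau)}{x-\lambda-\gamma_j/\tau}.
\end{equation}
On $I_1$, $I_2$ and $I_3$ respectively, $W_j$ equals $\rho b_j^\sharp b_j$, $\eta_j(1+\rho)b_j^\sharp b_j$ and $\sigma c_jc_j^\sharp$. So $W_j$ has at most a simple pole at each $\tau_l$, with a Hermitian residue that does not depend on $\delta$. We require
\begin{equation}\label{delta}
|\delta|>\max_l\sum_j\|\Res_{\tau_l}W_j\|.
\end{equation}

To realize these functions, introduce $f=(f_0,f_1,\dots,f_{2L})$ with $f_0\in\mathbb C^n$ and $f_l\in\mathbb C^m$ for $l\ge1$. Consider the equations
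\begin{gather*}
xa=Na+Bv+\Gamma f_0+\sum_{l>L}B_lf_l,\qquad w=Ca+\sum_{1\le l\le L}f_l+\delta\sum_{l>L}f_l,\\
\tau f_0=a,\qquad(\tau-\tau_l)f_l=\begin{cases}C_la+\delta v,&1\le l\le L,\\v,&l>L.\end{cases}
\end{gather*}
We abbreviate them as
\begin{equation}\label{real}
xa=Na+Xf+Bv,\qquad\tau f=Ya+Tf+B'v,\qquad w=Ca+C'f,
\end{equation}
where $T=\diag(0_n,\tau_1I_m,\dots,\tau_{2L}I_m)$. Eliminating $f$ produces $N(\tau)$, $B(\tau)$, $C(\tau)$ and $D(\tau)$.

In Steps 4 and 5, $\tau$ is replaced by a real rational function of $x$ of degree one. Two observations apply in both steps.
\begin{enumerate}
\item[(O1)] Let $x$ be real, with $\tau=\tau(x)$ finite, nonzero and outside $(1,2)$. Suppose that $x=\lambda+\gamma_j/\tau$ and $\pi_j(\tau)\ne0$. After the auxiliary variables are eliminated, the right and left eigenvectors for $x$ reduce to $r_j$ and $\ell_j$. Thus $x$ is observable exactly when $C(\tau)r_j\ne0$, and controllable exactly when $\ell_jB(\tau)\ne0$. By (\ref{match}), these conditions are equivalent. Also, $W_j(\tau)$ is $\eta_j\pi_j(\tau)$ times a positive semidefinite matrix.
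\item[(O2)] Let $x$ be real, with $\tau(x)=\tau_l$, $\tau'(x)>0$, and $|x-\lambda-\gamma_j/\tau_l|\ge1$ for all $j$. By (\ref{W}) and (\ref{delta}), the function $W(\cdot,\tau(\cdot))$ has a simple pole at $x$. Its residue is Hermitian and definite, with the sign of $\delta$.
\end{enumerate}

\medskip\noindent\emph{Step 4: A nonzero eigenvalue.}
Consider a triple from Step 2 with $\lambda\ne0$, now denoted by $(N,B,C)$. By scaling $N$, we may assume $\lambda=1$. Its transfer function is zero, so its controllable subspace lies in $\ker C$. A similarity therefore gives (S) with $I_2$ empty, and all $\gamma_j>0$. Apply Step 3 with $L=2n$ and $\delta>0$, and put
\[
\tau=-1-\frac1{\epsilon x},\qquad Q=-(I+T)^{-1},\qquad q_l=-\frac1{1+\tau_l}.
\]
Then $(\tau I-T)^{-1}=Q+Q^2(\epsilon xI-Q)^{-1}$. Consider the system
\begin{equation}\label{fam}
i\dot a=Na+Xf+Bv,\qquad i\epsilon\dot g=Ya+Qg+B'v,\qquad w=Ca+C'f,
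\end{equation}
in which $f$ stands for $Q(Ya+B'v)+Q^2g$. It has the form (\ref{impsp}), with nonsingular fast block $Q$ and Hermitian feedthrough $C'QB'=\delta\sum_lq_lI$. At $\epsilon=0$ we obtain $f=0$, so its slow subsystem is $(N,B,C,0)$.

Fix $\epsilon>0$. Eliminating $g$ produces $N(\tau)$, $B(\tau)$, $C(\tau)$ and $D(\tau)$. Hence the transfer function of (\ref{fam}) is $W(x,\tau(x))$, and its characteristic polynomial is a nonzero multiple of
\[
\det(\epsilon xI-Q)\det(xI-N(\tau))=\prod_{l=1}^{2L}(\epsilon x-q_l)^m\prod_{j=1}^n\bigl[(x-1)(1+\epsilon x)+\gamma_j\epsilon x\bigr].
\]
Each quadratic factor is negative at $x=0$ and at $x=-1/\epsilon$. It therefore has one root in $(0,\infty)$ and one in $(-\infty,-1/\epsilon)$. Different quadratic factors have no common root, since their difference is a nonzero multiple of $x$. At these roots $\tau<0$, so $\pi_j(\tau)>0$ because $L$ is even. Moreover,
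\[
\frac d{dx}\Bigl(x-1-\frac{\gamma_j}\tau\Bigr)=1+\frac{\gamma_j\epsilon}{(1+\epsilon x)^2}>0.
\]
The remaining eigenvalues are $x=q_l/\epsilon\in(-1/\epsilon,0)$, each of multiplicity $m$. There $\tau=\tau_l$, $\tau'>0$ and $x-1-\gamma_j/\tau_l<-1$.

By (O1), the roots of the quadratic factors satisfy Lemma \ref{L2} a). By (O2), the remaining eigenvalues satisfy Lemma \ref{L2} b). Thus (\ref{fam}) is symmetrizable for every $\epsilon>0$, and $(N,B,C)$ is admissible.

\medskip\noindent\emph{Step 5: The zero eigenvalue.}
If $N_*=0$, then (\ref{static}) gives $B_*=0$ and $C_*=0$, and the triple is symmetrizable. Otherwise, let $n=\operatorname{rank}N_*$, and write $N_*=\alpha\beta$ with $\alpha$ injective and $\beta$ surjective onto $\mathbb C^n$. We use the standard device of passing from $\alpha\beta$ to $\beta\alpha$; see \cite{Fla}.

By (\ref{static}), $B_*=\alpha B$ and $C_*=C\beta$ for some $B$ and $C$, and $CB=C_*N_*^+B_*$ is Hermitian. The matrix $N=\beta\alpha$ is nilpotent, and $CN^jB=C_*N_*^{j-1}B_*=0$ for $j\ge1$. So $(N,B,C)$ has transfer function $CB/x$. Write $CB=V^\dagger\diag(\eta_j)V$, with $V$ of full row rank and $\eta_j=\pm1$. Then $(0,V,V^\dagger\diag(\eta_j))$ is a minimal realization of $CB/x$. Taking it as the middle part of a Kalman form and triangularizing the outer blocks gives (S) with $\lambda=0$. We absorb this similarity into $\alpha$ and $\beta$.

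Apply Step 3 with $L=2n+1$ and $\delta<0$. Put $\kappa=4+1/\epsilon$, $\tau=x+\kappa$, and
\[
M_\epsilon=\begin{bmatrix}N&X\\Y&T-\kappa I\end{bmatrix},\qquad\hat B=\begin{bmatrix}B\\B'\end{bmatrix},\qquad\hat C=\begin{bmatrix}C&C'\end{bmatrix}.
\]
We claim that, for every $\epsilon>0$, the matrix $M_\epsilon$ is nonsingular and $(M_\epsilon,\hat B,\hat CM_\epsilon,0)$ is symmetrizable. By (\ref{real}), this system has transfer function $xW(x,\tau)-\hat C\hat B$ and characteristic polynomial
\[
\prod_{l=1}^{2L}(\tau-\tau_l)^m\prod_{j=1}^n(x\tau-\gamma_j).
\]
Since $\kappa>4$ and $0<|\gamma_j|\le1$, the factor $x\tau-\gamma_j=\tau^2-\kappa\tau-\gamma_j$ has roots $\tau_+>3$ and $\tau_-=-\gamma_j/\tau_+$, with $0<|\tau_-|<1$. These give $2n$ simple nonzero eigenvalues $x=\gamma_j/\tau_\pm$. By (\ref{match}) and (\ref{W}), the residue at such an eigenvalue is a positive semidefinite matrix multiplied by
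\begin{equation}\label{sign}
\frac{x\,\eta_j\,\pi_j(\tau)}{1+\gamma_j/\tau^2}.
\end{equation}
At $\tau_+$, the quantities $x\eta_j$, $\pi_j$ and $1+\gamma_j/\tau^2$ are all positive. At $\tau_-$, we have $x=-\tau_+<0$. We also have $\pi_j<0$, because $L$ is odd and so $\rho,\sigma<-1$ on $(-1,1)$. The denominator equals $1+\tau_+^2/\gamma_j$, which has sign $\eta_j$. Thus (\ref{sign}) is positive in both cases, and (O1) gives Lemma \ref{L2} a).

The other eigenvalues are $x=\tau_l-\kappa<-2$, each of multiplicity $m$. By (O2), the residue of $W$ there is negative definite, so the residue of $xW$ is positive definite. This gives Lemma \ref{L2} b) and proves the claim.

It remains to obtain the form (\ref{impsp}). Let $r=n+2Lm$ be the size of $T$. Choose $\tilde X$ and $\tilde Y$ with $\beta\tilde X=X$ and $\tilde Y\alpha=Y$, and put
\[
\alpha_1=\begin{bmatrix}\alpha&\tilde X\\0&I_r\end{bmatrix},\quad
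\beta_1=\begin{bmatrix}\beta&0\\\tilde Y&T-4I-\tilde Y\tilde X\end{bmatrix},\quad
\alpha_2=\begin{bmatrix}0&I_r\end{bmatrix},\quad\beta_2=-\alpha_2^\dagger.
\]
Let $\hat\alpha=\left[\begin{smallmatrix}\alpha_1\\\alpha_2\end{smallmatrix}\right]$ and $\hat\beta=\begin{bmatrix}\beta_1&\beta_2\end{bmatrix}$. With $E_\epsilon=\diag(I,\epsilon I_r)$, multiplication gives
\[
\hat\beta E_\epsilon^{-1}\hat\alpha=\beta_1\alpha_1+\epsilon^{-1}\beta_2\alpha_2=M_\epsilon.
\]
In (\ref{impsp}), take
\[
\mathsf N=\hat\alpha\hat\beta,\qquad\mathsf B=\hat\alpha\hat B,\qquad\mathsf C=\hat C\hat\beta,\qquad\mathsf D=0.
\]
Since $M_\epsilon$ is nonsingular, the state space is the direct sum of $\ran(E_\epsilon^{-1}\hat\alpha)$ and $\ker\hat\beta$. On the first summand the system is $(M_\epsilon,\hat B,\hat CM_\epsilon,0)$, and the second consists of idle modes. Hence it is symmetrizable for every $\epsilon>0$.

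Its fast block is $\alpha_2\beta_2=-I$. With $\Pi=I-\alpha_2^\dagger\alpha_2=\diag(I_n,0)$, its slow subsystem is
\[
\bigl(\alpha_1\Pi\beta_1,\ \alpha_1\Pi\hat B,\ \hat C\Pi\beta_1,\ -C'B'\bigr)
=\left(\begin{bmatrix}N_*&0\\0&0_r\end{bmatrix},\begin{bmatrix}B_*\\0\end{bmatrix},\begin{bmatrix}C_*&0\end{bmatrix},-2L\delta I\right).
\]
So $(N_*,B_*,C_*)$ with $r$ idle modes is admissible. Since $n\le\nu(F)-1$, we have $r\le(4m+1)\nu(F)$, and further idle modes can be added freely.

Taking the parallel sum of all the summands in Step 2 and applying Step 1 proves parts i) and ii). $\Box$

\subsection*{Proof of Theorem \ref{T3}, part iii).}
Necessity follows from Theorem \ref{T2}. Conversely, suppose that $F$ satisfies C1 and C5. After a similarity, $F=F_s\oplus F_c\oplus F_z$, where $F_s$ is Hurwitz, $F_c$ has nonzero imaginary eigenvalues, and $F_z$ is nilpotent.

Let $\Theta>0$ solve $F_s\Theta+\Theta F_s^\dagger+I=0$. Then $(F_s,I,-\Theta^{-1},I)$ is minimal and physically realizable. If $F_s$ is absent, use the static system $K=1$ instead. Adjoining $F_c$ with zero input and output matrices gives an attainable system, by part i).

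To adjoin $F_z$, it suffices to find a partitioned matrix $A$ with $A_{22}$ nonsingular and Schur complement $N=iF_z$, such that $E_\epsilon^{-1}A$ is diagonalizable with real spectrum for all $\epsilon>0$. We can then adjoin $-iA$ to the singularly perturbed system, with zero input and output matrices. Let $k=\dim\ker N$, so that $N$ has order at most $3k$.

\medskip\noindent\emph{Step 1: Triangular form.}
We claim that $N$ is similar to a block upper triangular matrix with exactly $k$ diagonal blocks $J_{\mu_1},\dots,J_{\mu_k}$, where $1\le\mu_j\le3$. This is clear if all Jordan blocks of $N$ have size at most three. Otherwise there are blocks of sizes $p\ge4$ and $q\le2$, with cyclic vectors $e$ and $e'$. The vector $N^{p-3}e+e'$ generates an invariant subspace on which $N$ is similar to $J_3$. In the quotient, these two blocks are generated by $e$ alone and become one block of size $p+q-3$. The quotient thus has $k-1$ Jordan blocks and order at most $3(k-1)$. The claim follows by induction.

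\medskip\noindent\emph{Step 2: The diagonal blocks.}
Define
\[
h_1(x)=\frac{-1}{2+x},\qquad h_2(x)=\frac x{(1-x)(2+x)},\qquad h_3(x)=\frac{x^2}{(1-x^2)(2+x)},
\]
and let $\mathcal I_1=(-\infty,-2)$, $\mathcal I_2=(0,1)$ and $\mathcal I_3=(-1,0)$. On each of $\mathcal I_1,\dots,\mathcal I_\mu$, the function $h_\mu$ is positive and takes every positive value. Since $h_3/h_2=x/(1+x)$ and $h_2/h_1=x/(x-1)$, we also have
\begin{equation}\label{ratio}
h_\mu<2h_{\mu'}\quad\text{on }\mathcal I_1\cup\dots\cup\mathcal I_{\mu'}\quad\text{whenever }\mu\ge\mu'.
\end{equation}
Choose distinct powers of two $t_1,\dots,t_k$ such that $t_j<t_l$ whenever $\mu_j>\mu_l$.

The scalar function $t_jxh_{\mu_j}(x)$ has degree $\mu_j$ and a finite nonzero limit at infinity. Take a minimal realization $A_{22}^{(j)}+A_{21}^{(j)}(xI-A_{11}^{(j)})^{-1}A_{12}^{(j)}$, and let $A^{(j)}$ be the matrix with these four blocks. Then $A_{22}^{(j)}\ne0$ and
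\[
\det\bigl(\diag(xI,z)-A^{(j)}\bigr)=\det\bigl(xI-A_{11}^{(j)}\bigr)\bigl(z-t_jxh_{\mu_j}(x)\bigr).
\]
Setting $z=0$ shows that the Schur complement of $A_{22}^{(j)}$ is nilpotent. It is also cyclic, since it arises by state feedback from the controllable single input pair $(A_{11}^{(j)},A_{12}^{(j)})$. We may therefore choose coordinates in which it equals $J_{\mu_j}$.

Setting $z=\epsilon x$ shows that the eigenvalues of $E_\epsilon^{-1}A^{(j)}$ include zero and a solution of $t_jh_{\mu_j}(x)=\epsilon$ in each of $\mathcal I_1,\dots,\mathcal I_{\mu_j}$. These account for all $\mu_j+1$ eigenvalues, so all are real and simple. If $t_j<t_l$, then $\mu_j\ge\mu_l$, and (\ref{ratio}) gives $t_jh_{\mu_j}<t_lh_{\mu_l}$ on $\mathcal I_1\cup\dots\cup\mathcal I_{\mu_l}$. Hence different blocks share no nonzero eigenvalue.

\medskip\noindent\emph{Step 3: Assembly.}
Form $A$ from the direct sum of the $A^{(j)}$ by inserting the off-diagonal blocks of the triangular form of $N$ between the corresponding slow variables. Then $A_{22}$ is nonsingular and the Schur complement is $N$. When the variables are grouped by $j$, the matrix $E_\epsilon^{-1}A$ is block upper triangular. Its nonzero eigenvalues are real and simple by Step 2. Its zero eigenvalue has algebraic multiplicity $k$ and geometric multiplicity $\dim\ker A=\dim\ker N=k$. It is therefore diagonalizable with real spectrum for every $\epsilon>0$, as required. $\Box$

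\begin{thebibliography}{99}
\bibitem{JNP} M. R. James, H. I. Nurdin, and I. R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol. 53, no. 8, pp. 1787--1803, 2008.
\bibitem{MP} A. I. Maalouf and I. R. Petersen, ``Bounded real properties for a class of linear complex quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol. 56, no. 4, pp. 786--801, 2011.
\bibitem{KKO} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
\bibitem{BVS} L. Bouten, R. van Handel, and A. Silberfarb, ``Approximation and limit theorems for quantum stochastic models with unbounded coefficients,'' \emph{J. Funct. Anal.}, vol. 254, pp. 3123--3147, 2008.
\bibitem{GNW} J. E. Gough, H. I. Nurdin, and S. Wildfeuer, ``Commutativity of the adiabatic elimination limit of fast oscillatory components and the instantaneous feedback limit in quantum feedback networks,'' \emph{J. Math. Phys.}, vol. 51, 123518, 2010.
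\bibitem{NG} H. I. Nurdin and J. E. Gough, ``On structure preserving transformations of the It\=o generator matrix for model reduction of quantum feedback networks,'' arXiv:1309.0562.
\bibitem{Pet} I. R. Petersen, ``Singular perturbation approximations for a class of linear quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013; arXiv:1107.5605.
\bibitem{VP} S. L. Vuglar and I. R. Petersen, ``Singular perturbation approximations for general linear quantum systems,'' arXiv:1208.6155.
\bibitem{GY} M. Gu\c t\u a and N. Yamamoto, ``System identification for passive linear quantum systems,'' arXiv:1303.3771.
\bibitem{GZ} J. E. Gough and G. Zhang, ``On realization theory of quantum linear systems,'' arXiv:1311.1375.
\bibitem{ZGPG} G. Zhang, S. Grivopoulos, I. R. Petersen, and J. E. Gough, ``The Kalman decomposition for linear quantum systems,'' arXiv:1606.05719.
\bibitem{Nur} H. I. Nurdin, ``Structures and transformations for model reduction of linear quantum stochastic systems,'' arXiv:1308.6062.
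\bibitem{TN} O. Techakesari and H. I. Nurdin, ``Tangential interpolatory projection for model reduction of linear quantum stochastic systems,'' arXiv:1509.05534.
\bibitem{BZ} A. Borzi and G. Zhang, ``Symplectic $H_2$ model reduction for high-dimensional linear quantum systems,'' arXiv:2605.07152.
\bibitem{BO} J. V. Burke and M. L. Overton, ``Stable perturbations of nonsymmetric matrices,'' \emph{Linear Algebra Appl.}, vol. 171, pp. 249--273, 1992.
\bibitem{AV} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
\bibitem{Fla} H. Flanders, ``Elementary divisors of $AB$ and $BA$,'' \emph{Proc. Amer. Math. Soc.}, vol. 2, pp. 871--874, 1951.
\end{thebibliography}

\end{document}
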